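\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\allowdisplaybreaks

\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{\LARGE\bf The Controllability Index in Willems' Fundamental Lemma:\\ Optimal Order of Excitation for Generically Modulated Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Willems' fundamental lemma parameterizes the length-\(L\) trajectories of a linear time-invariant system by noise-free data. Yu et al.\ extended it to uncontrollable systems and lowered the required order of persistent excitation to \(\delta_{\min}+L\), where \(\delta_{\min}\) is the degree of the minimal polynomial of the state matrix. We lower the order to \(\mu+L\), where \(\mu\leq\delta_{\min}\) is the controllability index, at the price of one generic scalar. For a system with \(m\) inputs, take any input sequences that are collectively persistently exciting of order \(\mu+L\) after their first \(\delta_{\min}-\mu\) samples. Multiply them by \(\lambda^t\), which does not change their order of excitation. Then the conclusions of Yu et al.\ hold for all initial states, except for at most \(m(\delta_{\min}-\mu)(\mu+L)\) nonzero values of \(\lambda\). In a guarantee of this form, neither the order nor the number of initial samples can be reduced for any system, and the bound on the exceptions is attained by some systems. For \(N\) heterogeneous agents of fixed size coupled through their inputs, the resulting experiment length is linear, rather than quadratic, in \(N\).
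\end{abstract}

\section{Introduction}
Willems' fundamental lemma allows measured data to take the place of a model of a linear time-invariant (LTI) system \cite{willems2005}. Consider the system
\begin{subequations}\label{sys}
\begin{align}
x_{t+1}&=Ax_t+Bu_t,\\
y_t&=Cx_t+Du_t,
\end{align}
\end{subequations}
with input \(u_t\in\R^m\), state \(x_t\in\R^n\) and output \(y_t\in\R^p\). Suppose that it is controllable and that its input is persistently exciting of order \(n+L\), on one trajectory \cite{willems2005} or collectively on several \cite{vanwaarde2020}. Then the length-\(L\) windows of the data span all length-\(L\) input-output trajectories. This fact underlies data-driven simulation \cite{markovsky2008}, feedback design \cite{depersis2020} and predictive control \cite{coulson2019}. Yu et al.\ \cite[Thm.~1]{yu2021} determined the span without assuming controllability, and lowered the order to \(\delta_{\min}+L\), where \(\delta_{\min}\) is the degree of the minimal polynomial of \(A\).

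For almost every \(A\), however, \(\delta_{\min}=n\), and a single experiment of this order needs at least \((m+1)(n+L)-1\) samples. Yet every reachable state can be reached in \(\mu\) steps, where the controllability index \(\mu\) equals \(\lceil n/m\rceil\) for almost every \((A,B)\). This raises two questions. First, can the order be lowered to \(\mu+L\) in a result that still covers every system and every initial state? Second, what exactly must be conceded in return?

Recent results show that some concession is needed. An input that works for all controllable systems and all initial states must be persistently exciting of order \(n+L\) \cite{shakouri2025}; see also the multi-input counterexample in \cite{borghesi2025}. For controllable single-input systems, lower orders suffice once special initial states are excluded \cite{markovsky2023,yang2026}. The rank tests in \cite{berberich2023} and \cite[Thm.~9, Cor.~17]{shakouri2026} cover all initial states and can hold at lower orders, but they involve the unknown system matrices. The condition on the input alone deduced in \cite[Cor.~18]{shakouri2026} is again that of \cite{yu2021}. Online designs achieve the shortest experiments by choosing inputs according to the measured outputs \cite{vanwaarde2021,camlibel2025}. The suggestion that \(\mu\) should govern the order is not ours. As far as we know, it originates in a preliminary version of \cite{markovsky2023}, whose published version treats a single input.

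We answer both questions by modulating the input with a scalar factor \(\lambda^t\). Let \(d\geq\mu\) and \(s+d\geq\delta_{\min}\). First, we show that \emph{any} inputs that are collectively persistently exciting of order \(d+L\) after their first \(s\) samples yield the conclusions of \cite[Thm.~1]{yu2021}, for all initial states and all but at most \(ms(d+L)\) nonzero values of \(\lambda\). The case \(s=0\) is the theorem of Yu et al., and the case \(d=\mu\) gives the order \(\mu+L\). Second, we show that each part of this statement is sharp. In particular, no system admits an order below \(\delta_{\min}+L\) in the original formulation, and no system admits an order below \(\mu+L\) in ours. We also show that the modulation can be omitted for almost all systems, and that the first \(s\) samples can be omitted for controllable systems whose initial states are fixed before \(\lambda\) is chosen. All results concern noise-free data.

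Section~\ref{sec:theory} states the results, Section~\ref{sec:app} applies them to predictive control and multi-agent systems, and Section~\ref{sec:conc} concludes. The proofs are collected in the Appendix.

\textit{Notation:} The sets of real numbers, non-negative integers and positive integers are \(\R\), \(\mathbb{N}\) and \(\mathbb{N}_+\). We write \(\im M\), \(\ker M\), \(M^\dagger\) and \(\norm{M}\) for the image, kernel, pseudoinverse and spectral norm of \(M\). The symbol \(\otimes\) is the Kronecker product, and \(e_l\) is the \(l\)-th unit vector of the appropriate size. Blocks of size zero are understood to be absent. For a signal \(f\), the column vector \(f_{[i,j]}\) stacks \(f_i,\ldots,f_j\), and
\[
H_k(f_{[i,j]})=\begin{bmatrix}f_{[i,i+k-1]}&f_{[i+1,i+k]}&\cdots&f_{[j-k+1,j]}\end{bmatrix}.
\]

\section{The fundamental lemma for modulated inputs}\label{sec:theory}
Fix \(L\in\mathbb{N}_+\) and \(s,d\in\mathbb{N}\). The data consist of \(\tau\) input-state-output trajectories \((u^i,x^i,y^i)\) of \eqref{sys}, where the \(i\)-th is defined for \(0\leq t\leq T^i-1\) and \(T^i\geq L\). With \(X_0=\begin{bmatrix}x_0^1&\cdots&x_0^\tau\end{bmatrix}\), let
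\begin{align*}
\cR_k&=\im\begin{bmatrix}B&AB&\cdots&A^{k-1}B\end{bmatrix},\\
\cK_k&=\im\begin{bmatrix}X_0&AX_0&\cdots&A^{k-1}X_0\end{bmatrix},\\
O_k&=\begin{bmatrix}C^\top&(CA)^\top&\cdots&(CA^{k-1})^\top\end{bmatrix}^\top,
\end{align*}
where \(\cR_0=\cK_0=\{0\}\). Put \(\cR=\cR_n\), \(\cK=\cK_n\) and \(\cO=\ker O_n\). Whether or not \eqref{sys} is controllable, its \emph{controllability index} is
\[
\mu=\min\{k\in\mathbb{N}:\cR_k=\cR\}.
\]
Since \(\cR_k=\cR\) and \(\cK_k=\cK\) for \(k\geq\delta_{\min}\), we have \(\mu\leq\delta_{\min}\leq n\). We arrange the data as
\begin{align*}
X&=\begin{bmatrix}H_1(x^1_{[0,T^1-L]})&\cdots&H_1(x^\tau_{[0,T^\tau-L]})\end{bmatrix},\\
U&=\begin{bmatrix}H_L(u^1_{[0,T^1-1]})&\cdots&H_L(u^\tau_{[0,T^\tau-1]})\end{bmatrix},
\end{align*}
define \(Y\) from the outputs in the same way as \(U\), and let \(Z=\begin{bsmallmatrix}X\\U\end{bsmallmatrix}\). Because
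\begin{equation}\label{eq:state}
\textstyle x^i_t=A^tx^i_0+\sum_{j=0}^{t-1}A^jBu^i_{t-1-j}\in\cR+\cK,
\end{equation}
the image of \(Z\) always lies in \((\cR+\cK)\times\R^{mL}\).

\begin{definition}
The data are \emph{informative} if
\begin{equation}\label{eq:image}
\im Z=(\cR+\cK)\times\R^{mL}.
\end{equation}
As in \cite{yu2021}, a pair \((\bar u_{[0,L-1]},\bar y_{[0,L-1]})\) is \emph{parameterizable} if it belongs to \(\im\begin{bsmallmatrix}U\\Y\end{bsmallmatrix}\).
\end{definition}

\begin{definition}
Sequences \(\{v^i_{[0,T^i-1]}\}_{i=1}^\tau\) with values in \(\R^m\) are \emph{\((s,d)\)-exciting} if \(T^i\geq s+d+L\) for all \(i\), and
\begin{equation}\label{eq:mosaic}
\begin{bmatrix}H_{d+L}(v^1_{[s,T^1-1]})&\cdots&H_{d+L}(v^\tau_{[s,T^\tau-1]})\end{bmatrix}
\end{equation}
has full row rank.
\end{definition}

In other words, the first \(s\) samples of each sequence are arbitrary, and the remaining ones are collectively persistently exciting of order \(d+L\) in the sense of \cite{vanwaarde2020}. For a real number \(\lambda\neq0\), we apply the \emph{modulated inputs}
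\begin{equation}\label{eq:mod}
u^i_t=\lambda^{t-s+1}v^i_t.
\end{equation}
Modulation rescales the rows and columns of every mosaic-Hankel matrix by nonzero numbers, so it does not change the order of excitation. The constant factor \(\lambda^{1-s}\) matters only in Theorem~\ref{thm:fixed}; in statements about all initial states it can be dropped by linearity.

\begin{definition}
Given system \eqref{sys} and sequences \(\{v^i\}\), a real number \(\lambda\neq0\) is \emph{exceptional} if there are initial states \(x_0^1,\ldots,x_0^\tau\) for which the data generated by \eqref{eq:mod} are not informative.
\end{definition}

Our main result bounds the number of exceptional values.

\begin{theorem}\label{thm:main}
Let \(\{v^i\}_{i=1}^\tau\) be \((s,d)\)-exciting, where
\begin{equation}\label{eq:cond}
d\geq\mu,\qquad s+d\geq\delta_{\min}.
\end{equation}
Then at most \(ms(d+L)\) values of \(\lambda\) are exceptional. For every other \(\lambda\neq0\) and all initial states, the data generated by \eqref{eq:mod} satisfy \eqref{eq:image}, and \((\bar u_{[0,L-1]},\bar y_{[0,L-1]})\) is parameterizable if and only if it is an input-output trajectory of \eqref{sys} from some initial state
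\begin{equation}\label{eq:init}
\bar x_0\in\cR+\cO+\cK.
\end{equation}
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

\begin{remark}
For \(s=0\) there are no exceptional values, and \(\lambda=1\) gives \cite[Thm.~1]{yu2021}. As \(s\) increases, one order of excitation is exchanged for one arbitrary sample per trajectory, until the order \(\mu+L\) is reached. A non-exceptional \(\lambda\) can be chosen without knowing \(A\), \(B\) or the initial states: a uniform draw from an arbitrarily short interval around \(1\) succeeds with probability one.
\end{remark}

\begin{remark}
Up to a rescaling of the data, modulating the input is the same as replacing \(A\) by \(A/\lambda\), a scaling familiar from high-gain design. Exponentially weighted inputs also appear in the continuous-time, infinite-dimensional lemma of \cite{lopez2026}, where they are persistently exciting of infinite order.
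\end{remark}

The next theorem shows that neither inequality in \eqref{eq:cond} can be weakened, that exceptional values do occur, that their number is bounded correctly, and that the excitation condition is necessary.

\begin{theorem}\label{thm:sharp}
The following hold for every system \eqref{sys}.
\begin{enumerate}
\item[(a)] Let \(d<\mu\) and \(T\geq s+d+L\). There is an \((s,d)\)-exciting family of length-\(T\) sequences such that, for all but finitely many \(\lambda\), some initial states give \(\rank Z\leq\dim\cR_d+mL\). All these \(\lambda\) are exceptional.
\item[(b)] Let \(s+d<\delta_{\min}\). For any family of sequences of length \(s+d+L\), every \(\lambda\neq0\) is exceptional.
\item[(c)] Let \(d<\delta_{\min}\) and \(T\geq s+\delta_{\min}+L\), and suppose that \(s=0\) or \(\rank\begin{bmatrix}A&B\end{bmatrix}=n\). There is an \((s,d)\)-exciting family of length-\(T\) sequences for which \(\lambda=1\) is exceptional.
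\end{enumerate}
Further, given any \(m,L,s,d\) with \(s+d\geq1\), each of the following holds for some \(m\)-input system with \(\mu=d\) and \(\delta_{\min}=s+d\).
\begin{enumerate}
\item[(d)] There is a single \((s,d)\)-exciting sequence with exactly \(ms(d+L)\) exceptional values.
\item[(e)] For any family with lengths \(T^i\geq s+d+L\) that is not \((s,d)\)-exciting, every \(\lambda\neq0\) is exceptional.
\end{enumerate}
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

Thus every system has two exact thresholds for \eqref{eq:image} to hold for all collectively exciting families and all initial states. Without modulation or initial samples, the threshold is \(\delta_{\min}+L\), by \cite{yu2021} and part (c). With them, and allowing finitely many exceptional values, it is \(\mu+L\), by Theorem~\ref{thm:main} and part (a). Note that the families in (a) and (c) generally contain several sequences.

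Below the second threshold, we can still bound how much of the space the data miss.

\begin{proposition}\label{prop:partial}
Let \(\{v^i\}\) be \((s,d)\)-exciting with \(s+d\geq\delta_{\min}\), and let \(M\) be a matrix with \(n\) columns. For all but at most \(ms(d+L)\) nonzero \(\lambda\), and all initial states, the data generated by \eqref{eq:mod} are such that \(\im\begin{bsmallmatrix}MX\\U\end{bsmallmatrix}\) has codimension at most
\[
\dim(M\cR)-\dim(M\cR_d)
\]
in \(M(\cR+\cK)\times\R^{mL}\). In particular, the statement on parameterizable trajectories in Theorem~\ref{thm:main} remains true if \(d\geq\mu\) is weakened to \(O_L\cR_d=O_L\cR\).
\end{proposition}

\begin{proof}
See the Appendix.
\end{proof}

For \(M=I\), Theorem~\ref{thm:sharp}(a) shows that this codimension is attained for every system.

The first \(s\) samples in Theorem~\ref{thm:main} protect against initial states that depend on \(\lambda\). If the initial states are fixed first, condition \eqref{eq:cond} can be relaxed.

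\begin{theorem}\label{thm:fixed}
Let \(\{v^i\}\) be \((s,d)\)-exciting, and fix initial states such that
\begin{equation}\label{eq:fixed}
\cR_d+\cK_{s+d}=\cR+\cK.
\end{equation}
Then, for all but finitely many \(\lambda\), the data generated by \eqref{eq:mod} from these initial states satisfy \eqref{eq:image}, and the parameterizable trajectories are those described by \eqref{eq:init}.
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

For a controllable system, \eqref{eq:fixed} holds with \(s=0\) and \(d=\mu\), so the hypothesis is ordinary collective persistency of excitation of order \(\mu+L\).

The following corollary gives two situations in which one fixed input serves a large class of systems. The first involves no modulation.

\begin{corollary}\label{cor:class}
Let \(\{v^i\}\) be \((s,d)\)-exciting with \(s+d\geq n\).
\begin{enumerate}
\item[(a)] If \(d\geq\lceil n/m\rceil\), then the inputs \(u^i=v^i\) give \(\rank Z=n+mL\) for all initial states and all \((A,B)\) outside a proper algebraic set, which depends on \(\{v^i\}\).
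\item[(b)] Let \(\Sigma\) be a compact set of controllable pairs \((A,B)\) with \(\mu\leq d\). There is \(\lambda_0\) such that, whenever \(|\lambda|>\lambda_0\), the inputs \eqref{eq:mod} give \(\rank Z=n+mL\) for all initial states and all \((A,B)\in\Sigma\).
\end{enumerate}
\end{corollary}

\begin{proof}
See the Appendix.
\end{proof}

A bound on \(\mu\) is often available when no bound on \(\delta_{\min}\) better than \(n\) is, because \(\mu\) is invariant under state feedback and does not rely on repeated eigenvalues.

\begin{corollary}\label{cor:network}
Let \(B=\diag(B_1,\ldots,B_N)\) and
\begin{equation}\label{eq:network}
A=\diag(A_1,\ldots,A_N)+B\Gamma,
\end{equation}
where \(A_j\in\R^{\bar n\times\bar n}\), \(B_j\in\R^{\bar n\times\bar m}\) and \(\Gamma\) are arbitrary. Then Theorem~\ref{thm:main} applies with \(d=\bar n\) and \(s=(N-1)\bar n\). If every \((A_j,B_j)\) is controllable, Theorem~\ref{thm:fixed} applies with \(d=\bar n\) and \(s=0\).
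\end{corollary}

Indeed, the recursion \(\cR_{k+1}=\im B+A\cR_k\) shows that \(\cR_k\) does not depend on \(\Gamma\). For \(\Gamma=0\) it is the Cartesian product of the corresponding subspaces of the pairs \((A_j,B_j)\). Hence \(\mu\leq\bar n\), and \(\cR=\R^n\) if these pairs are controllable. Finally, \(\delta_{\min}\leq N\bar n\).

\section{Applications}\label{sec:app}
We now revisit the two settings considered in \cite{yu2021}. In both we use a single experiment. A single \((s,d)\)-exciting sequence must have length at least
\begin{equation}\label{eq:length}
T=s+(m+1)(d+L)-1,
\end{equation}
and the sequence in the proof of Theorem~\ref{thm:sharp}(d) attains this length.

\subsection{Online data-enabled predictive control}
Let \(L=L_{\rm p}+L_{\rm f}\), where the past horizon satisfies \(\ker O_{L_{\rm p}}=\cO\). The online version \cite{yu2021} of data-enabled predictive control (DeePC) \cite{coulson2019} builds \(U\) and \(Y\) from the first \(T\) samples of the trajectory being controlled. At each time \(t\geq T\), it optimizes over future inputs and outputs \((\bar u,\bar y)\) of length \(L_{\rm f}\) subject to
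\begin{equation}\label{eq:deepc}
\begin{bmatrix}u_{[t-L_{\rm p},t-1]}\\ \bar u\end{bmatrix}=Ug,\qquad
\begin{bmatrix}y_{[t-L_{\rm p},t-1]}\\ \bar y\end{bmatrix}=Yg
\end{equation}
for some \(g\). If the first \(T\) samples are informative, then \eqref{eq:deepc} describes exactly the possible continuations of the trajectory. Every continuation satisfies \eqref{eq:deepc}, because \(x_{t-L_{\rm p}}\in\cR+\cK\) by \eqref{eq:state}. Conversely, a solution of \eqref{eq:deepc} is a trajectory whose initial state differs from \(x_{t-L_{\rm p}}\) by an element of \(\ker O_{L_{\rm p}}=\cO\), so \(\bar y\) is the true response to \(\bar u\).

Suppose that bounds \(d\geq\mu\) and \(\delta\geq\max\{d,\delta_{\min}\}\) are known. By Theorem~\ref{thm:main} with \(s=\delta-d\) and a randomly drawn \(\lambda\), these predictions are exact with probability one after
\[
T=\delta+md+(m+1)L-1
\]
samples, whether or not the system is controllable. This is \(m(\delta-d)\) samples fewer than excitation of order \(\delta+L\) requires. For a controllable system with \(d=\mu=\lceil n/m\rceil\) and \(\delta=n\), it is at most twice \(n+(m+1)L-1\). No design, online or offline, can achieve \eqref{eq:image} with fewer samples than the latter number, since \(Z\) needs \(n+mL\) columns.

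\subsection{Heterogeneous multi-agent systems}
Model \eqref{eq:network} describes \(N\) agents with different dynamics, coupled through their input channels over an unknown graph. For identical, dynamically decoupled agents, \cite[Cor.~2]{yu2021} gives the order \(\bar n+L\). An arbitrarily small mismatch between the agents can raise \(\delta_{\min}\) to \(N\bar n\), and the order in \cite{yu2021} is then \(N\bar n+L\). With generic modulation, Corollary~\ref{cor:network} retains the order \(\bar n+L\) for every mismatch and every \(\Gamma\). For fixed \(\bar n\), \(\bar m\) and \(L\), the length \eqref{eq:length} is then linear in \(N\), whereas the order \(N\bar n+L\) requires a quadratic length.

Table~\ref{tab} evaluates these lengths for the agent dimensions used in \cite{yu2021}. The entries are rank guarantees and say nothing about numerical conditioning.

\begin{table}[ht]
\centering
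\caption{Length of one experiment for \(N\) controllable agents with \(\bar n=4\), \(\bar m=2\), \(L=5\) and \(\delta_{\min}=4N\).}
\label{tab}
\begin{tabular}{lcrr}
\hline
 & Length & \(N=14\) & \(N=50\)\\
\hline
\cite[Thm.~1]{yu2021} & \(8N^2+14N+4\) & 1768 & 20704\\
Theorem~\ref{thm:main} & \(22N+4\) & 312 & 1104\\
Theorem~\ref{thm:fixed} & \(18N+8\) & 260 & 908\\
Lower bound & \(14N+4\) & 200 & 704\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:conc}
Given a generic scalar modulation and \(\delta_{\min}-\mu\) arbitrary initial samples, the controllability index replaces the degree of the minimal polynomial in the fundamental lemma. This holds for every LTI system and every initial state, and the order \(\mu+L\) is the lowest that covers all collectively exciting families. It remains open how to choose \(\lambda\) so that the data matrix is well conditioned, which matters for noisy data.

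\section*{Appendix}
\paragraph*{An elimination identity}
We first eliminate the state by means of an annihilating polynomial. This step is standard, and versions of it appear in \cite{vanwaarde2020,yu2021,berberich2023,shakouri2026}. Let \(q(z)=\sum_{j=0}^{\delta}\alpha_jz^j\) be monic of degree \(\delta\), with \(q(A)=0\). For \(\theta=(\xi,\eta)\), where \(\xi\in\R^n\) and \(\eta=(\eta_0,\ldots,\eta_{L-1})\in\R^{mL}\), define
\[
\textstyle\varepsilon^i_t=\xi^\top x^i_t+\sum_{k=0}^{L-1}\eta_k^\top u^i_{t+k},\qquad 0\leq t\leq T^i-L.
\]
These numbers are the entries of \(\theta^\top Z\). Define also
\begin{equation}\label{eq:r}
\textstyle r_\theta(z)=q(z)\big(\sum_{k=0}^{L-1}\eta_k^\top z^k+\xi^\top(zI-A)^{-1}B\big).
\end{equation}
Since \(q(A)=0\), we have
\begin{equation}\label{eq:resolvent}
\textstyle q(z)(zI-A)^{-1}=\sum_{j=1}^{\delta}\alpha_j\sum_{k=0}^{j-1}z^kA^{j-1-k}.
\end{equation}
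Hence \(r_\theta(z)=\sum_{k=0}^{\delta+L-1}r_k^\top z^k\) is a polynomial, and its coefficients \(r_k\in\R^m\) are linear in \(\theta\). Substitute \(x^i_{t+j}=A^jx^i_t+\sum_{k=0}^{j-1}A^{j-1-k}Bu^i_{t+k}\) into \(\sum_j\alpha_j\varepsilon^i_{t+j}\). The term \(\xi^\top q(A)x^i_t\) vanishes, and comparison with \eqref{eq:r} and \eqref{eq:resolvent} gives
\begin{equation}\label{eq:elim}
\sum_{j=0}^{\delta}\alpha_j\varepsilon^i_{t+j}=\sum_{k=0}^{\delta+L-1}r_k^\top u^i_{t+k}
\end{equation}
for \(0\leq t\leq T^i-\delta-L\).

\paragraph*{Proof of Theorem~\ref{thm:main}}
Let \(\delta=s+d\). Since \(\delta\geq\delta_{\min}\), we can fix a polynomial \(q\) of degree \(\delta\) as above.

\emph{Step 1: the system determines the low coefficients of \(r_\theta\) from the high ones.}
Define matrices \(P_-\) and \(P_+\) by
\[
P_-\theta=r_{[0,s-1]},\qquad P_+\theta=r_{[s,\delta+L-1]}.
\]
The expansion of \eqref{eq:r} at \(z=\infty\) is
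\begin{equation}\label{eq:laurent}
\frac{r_\theta(z)}{q(z)}=\sum_{k=0}^{L-1}\eta_k^\top z^k+\sum_{j\geq0}\xi^\top A^jBz^{-j-1}.
\end{equation}
As \(q\) has degree \(s+d\), we have \(P_+\theta=0\) exactly when \eqref{eq:laurent} is \(O(z^{-d-1})\). Therefore
\begin{equation}\label{eq:kernels}
\begin{aligned}
P_+\theta=0&\iff\eta=0\text{ and }\xi\perp\cR_d,\\
r_\theta=0&\iff\eta=0\text{ and }\xi\perp\cR.
\end{aligned}
\end{equation}
Now \(d\geq\mu\) gives \(\cR_d=\cR\), so \(\ker P_+\subseteq\ker P_-\). With \(F=P_-P_+^\dagger\), it follows that
\begin{equation}\label{eq:F}
P_-\theta=FP_+\theta.
\end{equation}

\emph{Step 2: the input determines the high coefficients from the low ones.}
Partition
\[
\begin{bmatrix}H_{\delta+L}(v^1_{[0,T^1-1]})&\cdots&H_{\delta+L}(v^\tau_{[0,T^\tau-1]})\end{bmatrix}
=\begin{bmatrix}V_-\\V_+\end{bmatrix},
\]
where \(V_-\) has \(ms\) rows. Then \(V_+\) is the matrix \eqref{eq:mosaic}, which has full row rank. Put \(G=(V_+V_+^\top)^{-1}V_+V_-^\top\) and
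\begin{align*}
\Lambda_-&=\diag(1,\lambda,\ldots,\lambda^{s-1})\otimes I_m,\\
\Lambda_+&=\diag(\lambda^s,\ldots,\lambda^{\delta+L-1})\otimes I_m.
\end{align*}
Take any initial states and any \(\theta\) with \(\theta^\top Z=0\). By \eqref{eq:elim} and \eqref{eq:mod}, \(\sum_k\lambda^kr_k^\top v^i_{t+k}=0\) for all \(i\) and \(0\leq t\leq T^i-\delta-L\). This means that \(V_-^\top\Lambda_-P_-\theta+V_+^\top\Lambda_+P_+\theta=0\). Multiplying by \((V_+V_+^\top)^{-1}V_+\) gives
\begin{equation}\label{eq:G}
\Lambda_+P_+\theta+G\Lambda_-P_-\theta=0.
\end{equation}
Together with \eqref{eq:F}, this yields \((\Lambda_++G\Lambda_-F)P_+\theta=0\). Let
\[
\Delta(\lambda)=\det(\Lambda_++G\Lambda_-F).
\]
This polynomial does not depend on the initial states.

Suppose that \(\Delta(\lambda)\neq0\). Then \(P_+\theta=0\), so \(r_\theta=0\) by \eqref{eq:F}. By \eqref{eq:kernels}, \(\eta=0\) and \(\xi\perp\cR\). Equation \eqref{eq:state} now gives \(0=\varepsilon^i_t=\xi^\top A^tx^i_0\) for \(0\leq t\leq T^i-L\). Since \(T^i-L\geq\delta_{\min}\), we obtain \(\xi\perp\cK\). Thus the left kernel of \(Z\) is orthogonal to \((\cR+\cK)\times\R^{mL}\), which proves \eqref{eq:image}. Every exceptional value is therefore a nonzero root of \(\Delta\).

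\emph{Step 3: counting the roots.}
Write
\[
\Lambda_++G\Lambda_-F=\begin{bmatrix}G&I\end{bmatrix}
\begin{bmatrix}\Lambda_-&0\\0&\Lambda_+\end{bmatrix}
\begin{bmatrix}F\\I\end{bmatrix}.
\]
By the Cauchy--Binet formula, \(\Delta(\lambda)=\sum_Sc_S\lambda^{w(S)}\). Here \(S\) ranges over the sets of \(m(d+L)\) diagonal positions of the middle factor, \(w(S)\) is the sum of the exponents at these positions, and \(c_S\) is independent of \(\lambda\). The largest value of \(w(S)\) is \(m\sum_{k=s}^{s+d+L-1}k\). It is attained only by the positions of \(\Lambda_+\), for which \(c_S=1\). The smallest value is \(m\sum_{k=0}^{d+L-1}k\), which is smaller by \(ms(d+L)\). Hence \(\Delta\) is a power of \(\lambda\) times a monic polynomial of degree \(ms(d+L)\), and has at most that many nonzero roots.

\emph{Step 4: parameterization.}
We conclude as in \cite{yu2021}. The length-\(L\) output from the state \(\bar x_0\) under the input \(\bar u\) is \(O_L\bar x_0+\mathcal{T}_L\bar u\), where \(\mathcal{T}_L\) is the block Toeplitz matrix of Markov parameters. In particular,
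\begin{equation}\label{eq:io}
\begin{bmatrix}U\\Y\end{bmatrix}=\begin{bmatrix}0&I\\I&\mathcal{T}_L\end{bmatrix}\begin{bmatrix}O_LX\\U\end{bmatrix}.
\end{equation}
By \eqref{eq:image}, the last factor has image \(O_L(\cR+\cK)\times\R^{mL}\). Moreover, \(O_L(\cR+\cK)=O_L(\cR+\cO+\cK)\), since \(\cO\subseteq\ker O_L\). So the parameterizable pairs are exactly the pairs \((\bar u,O_L\bar x_0+\mathcal{T}_L\bar u)\) with \(\bar x_0\) as in \eqref{eq:init}. \qed

\paragraph*{Proof of Theorem~\ref{thm:sharp}}
The constructions use initial states that cancel a transient, a device also used in \cite{markovsky2023,shakouri2025,yang2026}.

(a) Choose distinct nonzero reals \(z_1,\ldots,z_{d+L}\), and take the \(m(d+L)\) sequences \(t\mapsto z_j^te_l\), with \(1\leq j\leq d+L\) and \(1\leq l\leq m\). They are \((s,d)\)-exciting, because their windows starting at time \(s\) are the vectors \(z_j^s(1,z_j,\ldots,z_j^{d+L-1})^\top\otimes e_l\), which form a basis.

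For all but finitely many \(\lambda\), none of the numbers \(\omega_j=\lambda z_j\) is an eigenvalue of \(A\). For the sequence indexed by \((j,l)\), the choice \(x_t=(\omega_jI-A)^{-1}Bu_t\) is then a state trajectory. With these trajectories, every vector in \(\im Z\) has the form
\[
\Big(\sum_j(\omega_jI-A)^{-1}Bw_j,\ \sum_jw_j,\ \ldots,\ \sum_j\omega_j^{L-1}w_j\Big)
\]
with \(w_j\in\R^m\). Suppose that its last \(mL\) entries vanish. Then \(\sum_jw_j/(\omega_j-z)=O(z^{-L-1})\) at infinity. With \(h(z)=\prod_j(\omega_j-z)\), the polynomial \(h(z)\sum_jw_j/(\omega_j-z)\) therefore has the form \(\sum_{k=0}^{d-1}f_kz^k\). The first \(n\) entries of the vector equal
\[
\textstyle h(A)^{-1}\sum_{k=0}^{d-1}A^kBf_k\in h(A)^{-1}\cR_d.
\]
Hence \(\rank Z\leq\dim\cR_d+mL<\dim\cR+mL\).

(b) There is a vector whose annihilator under \(A^\top\) is the minimal polynomial \cite[Sec.~7.2]{hoffman1971}. That is, we can fix \(\xi\) such that
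\begin{equation}\label{eq:cyclic}
\xi^\top,\ \xi^\top A,\ \ldots,\ \xi^\top A^{\delta_{\min}-1}\ \text{are independent}.
\end{equation}
Take any \(\eta\neq0\). The number \(\varepsilon^i_t\) is \(\xi^\top A^tx^i_0\) plus a term that does not involve \(x^i_0\). By \eqref{eq:cyclic}, we can choose \(x^i_0\) so that all \(\varepsilon^i_t\) with \(t<\delta_{\min}\) vanish. As \(T^i-L=s+d<\delta_{\min}\), this gives \(\theta^\top Z=0\). Since \(\eta\neq0\), \eqref{eq:image} fails.

(c) Use the elimination identity with \(q\) the minimal polynomial, and let \(\kappa=\delta_{\min}+L-1\), so that \(\kappa\geq d+L\). Take \(\xi\) as in \eqref{eq:cyclic} and \(\eta_0=\cdots=\eta_{L-1}=ce_l\), with \(c\neq0\). By \eqref{eq:r} and \eqref{eq:resolvent},
\[
r_\kappa=ce_l,\qquad r_0=\alpha_0ce_l+B^\top\zeta,
\]
where \(\zeta^\top=\sum_{j=1}^{\delta_{\min}}\alpha_j\xi^\top A^{j-1}\) is nonzero by \eqref{eq:cyclic}.

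If \(s>0\), we choose \(c\) and \(l\) so that \(e_l^\top r_0\neq0\). When \(\alpha_0\neq0\), any large \(c\) will do. When \(\alpha_0=0\), we have \(\zeta^\top A=\xi^\top q(A)=0\). The rank assumption then gives \(B^\top\zeta\neq0\), and we let \(l\) index a nonzero entry of this vector.

The equation \(\sum_{k=0}^{\kappa}r_k^\top v_{t+k}=0\) can now be solved for the \(l\)-th entry of \(v_{t+\kappa}\) and, if \(s>0\), also for the \(l\)-th entry of \(v_t\). So every prescribed block \(v_{[s,s+\kappa-1]}\) extends, forward and backward, to a length-\(T\) sequence that satisfies this equation for \(0\leq t\leq T-1-\kappa\). Letting the block run through a basis of \(\R^{m\kappa}\) gives an \((s,d)\)-exciting family.

Apply this family with \(\lambda=1\), and choose the initial states as in (b), so that \(\varepsilon^i_t=0\) for \(t<\delta_{\min}\). The right side of \eqref{eq:elim} is zero and \(q\) is monic, so \(\varepsilon^i_t=0\) for all \(t\). Thus \(\theta^\top Z=0\) with \(\eta\neq0\), and \eqref{eq:image} fails.

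(d) Let \(J_k\) be the \(k\times k\) matrix with ones on the superdiagonal and zeros elsewhere. Consider
\begin{equation}\label{eq:test}
A=\begin{bmatrix}J_d\otimes I_m&0\\0&A_{\rm u}\end{bmatrix},\qquad
B=\begin{bmatrix}e_d\otimes I_m\\0\end{bmatrix},
\end{equation}
with state \(x=(x^{\rm c},x^{\rm u})\). Here \(\cR=\R^{md}\times\{0\}\) and \(\mu=d\). Take \(A_{\rm u}=\diag(3,3^2,\ldots,3^s)\), so that \(\delta_{\min}=s+d\).

Let \(\rho=m(d+L)\), let \(b_1,\ldots,b_\rho\) list each unit vector of \(\R^m\) exactly \(d+L\) times, and put
\[
\textstyle v_t=\sum_{j=1}^{\rho}z_j^tb_j,\qquad z_j=2^j,
\]
with length given by \eqref{eq:length}. The matrix \eqref{eq:mosaic} is the product of the matrix with columns \((1,z_j,\ldots,z_j^{d+L-1})^\top\otimes b_j\) and the matrix with entries \(z_j^{s+t}\), where \(1\leq j\leq\rho\) and \(0\leq t<\rho\). Both are invertible by Vandermonde's formula, so \(v\) is \((s,d)\)-exciting.

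Let \(\lambda=3^k/2^l\), with \(1\leq k\leq s\) and \(1\leq l\leq\rho\). No \(\lambda z_j\) is an eigenvalue of \(J_d\). As in (a), by superposition, we can choose \(x_0^{\rm c}\) so that each entry of \(x^{\rm c}_t\) is a linear combination of the \(\rho\) sequences \((\lambda z_j)^t\). Take \(x^{\rm u}_0=e_k\), so that \(x^{\rm u}_t=(\lambda z_l)^te_k\). Every row of \(Z\) is then a combination of the same \(\rho\) sequences. Hence \(\rank Z\leq\rho\), while \(\dim(\cR+\cK)+mL=\rho+1\). These \(s\rho\) distinct values of \(\lambda\) are exceptional, and Theorem~\ref{thm:main} excludes any others.

(e) Use \eqref{eq:test} with \(A_{\rm u}=J_{s+d}\), so that again \(\delta_{\min}=s+d\). We have \(x^{\rm c}_t=u_{[t-d,t-1]}\) for \(t\geq d\). Also, \(e_1^\top x^{\rm u}_t\) equals the \((t+1)\)-th entry of \(x^{\rm u}_0\) for \(t<s+d\), and is zero afterwards.

For any \(\lambda\neq0\), the modulated inputs are not \((s,d)\)-exciting. So there is a nonzero \((\xi^{\rm c},\eta)\in\R^{md}\times\R^{mL}\) orthogonal to \(u^i_{[t-d,t+L-1]}\) for all \(i\) and \(s+d\leq t\leq T^i-L\). Let \(\xi=(\xi^{\rm c},e_1)\). Then \(\varepsilon^i_t=0\) for \(t\geq s+d\), whatever the initial states. In each trajectory, set \(x_0^{\rm c}=0\) and choose the \(s+d\) entries of \(x_0^{\rm u}\) so that the remaining \(\varepsilon^i_t\) vanish. Then \(\theta^\top Z=0\), although \(\theta\) is not orthogonal to \(\cR\times\R^{mL}\). \qed

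\paragraph*{Proof of Proposition~\ref{prop:partial}}
We keep the notation of the proof of Theorem~\ref{thm:main}, and note that \eqref{eq:kernels} was obtained without using \(d\geq\mu\). For every subspace \(\mathcal{V}\subseteq\R^n\),
\begin{equation}\label{eq:dim}
\dim(\im M^\top\cap\mathcal{V}^\perp)=\rank M-\dim(M\mathcal{V}).
\end{equation}
Let \(\Theta=\im M^\top\times\R^{mL}\), and let
\[
\Theta_0=\{\theta\in\Theta:r_\theta=0\}\subseteq\Theta_1=\Theta\cap\ker P_+.
\]
By \eqref{eq:kernels} and \eqref{eq:dim}, \(\dim\Theta_1-\dim\Theta_0\) equals \(c=\dim(M\cR)-\dim(M\cR_d)\). Let \(\Theta'\) be the sum of \(\Theta_0\) and a complement of \(\Theta_1\) in \(\Theta\). It has codimension \(c\) in \(\Theta\), and on it \(P_+\theta=0\) implies \(P_-\theta=0\). Hence some matrix \(F\) satisfies \eqref{eq:F} for all \(\theta\in\Theta'\).

Apply Steps 2 and 3 with this \(F\). For all but at most \(ms(d+L)\) nonzero \(\lambda\), and all initial states, every \(\theta\in\Theta'\) with \(\theta^\top Z=0\) has \(\eta=0\) and \(\xi\perp\cR+\cK\). By \eqref{eq:dim},
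\[
\dim(\Theta\cap\ker Z^\top)\leq\rank M-\dim\big(M(\cR+\cK)\big)+c.
\]
Therefore
\begin{align*}
\rank\begin{bsmallmatrix}MX\\U\end{bsmallmatrix}&=\dim\Theta-\dim(\Theta\cap\ker Z^\top)\\
&\geq\dim\big(M(\cR+\cK)\big)+mL-c.
\end{align*}
The last statement follows by taking \(M=O_L\) and using \eqref{eq:io} as in Step 4. \qed

\paragraph*{Proof of Theorem~\ref{thm:fixed}}
Suppose that \(|\lambda|\geq1\) and \(\theta^\top Z=0\), and put
\begin{gather*}
\tilde\eta_k=\lambda^{k+1}\eta_k,\qquad\beta_j^\top=\lambda^{-j}\xi^\top A^jB,\\
\gamma^i_t=\lambda^{s-t}\xi^\top A^tx^i_0.
\end{gather*}
By \eqref{eq:state} and \eqref{eq:mod}, the equations \(\lambda^{s-t}\varepsilon^i_t=0\) read
\begin{equation}\label{eq:scaled}
\gamma^i_t+\sum_{j=0}^{t-1}\beta_j^\top v^i_{t-1-j}+\sum_{k=0}^{L-1}\tilde\eta_k^\top v^i_{t+k}=0,
\end{equation}
for all \(i\) and \(0\leq t\leq T^i-L\). Collect in a vector \(a\) all \(\tilde\eta_k\), the \(\beta_j\) with \(j<d\), and the \(\gamma^i_t\) with \(t<s+d\). Collect in a vector \(b\) the other \(\beta_j\) and \(\gamma^i_t\) that occur in \eqref{eq:scaled}. Then \eqref{eq:scaled} becomes \(W_aa+W_bb=0\), where \(W_a\) and \(W_b\) do not depend on \(\lambda\).

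The matrix \(W_a\) is injective. To see this, treat \(a\) as a free variable and set \(b=0\). The equations with \(t\geq s+d\) say that \((\beta_{d-1},\ldots,\beta_0,\tilde\eta_0,\ldots,\tilde\eta_{L-1})\) lies in the left kernel of \eqref{eq:mosaic}, so it is zero. The equations with \(t<s+d\) then give \(\gamma^i_t=0\).

By \eqref{eq:fixed}, every column of \(A^jB\) and every vector \(A^tx^i_0\) is a linear combination, with coefficients independent of \(\lambda\), of the columns of \(B,\ldots,A^{d-1}B\) and \(X_0,\ldots,A^{s+d-1}X_0\). In the definitions of \(\beta_j\) and \(\gamma^i_t\), the exponent of \(\lambda\) is at most \(-d\) for the entries of \(b\), and at least \(1-d\) for the entries of \(a\). Hence \(\norm{b}\leq c\norm{a}/|\lambda|\), with \(c\) independent of \(\lambda\) and \(\theta\). It follows that
\[
\norm{a}\leq c\,\lVert W_a^\dagger W_b\rVert\,\norm{a}/|\lambda|.
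\]
For large \(|\lambda|\) this forces \(a=0\). Then \(\eta=0\) and \(\xi\) is orthogonal to \(\cR_d+\cK_{s+d}=\cR+\cK\), so \eqref{eq:image} holds.

Thus some minor of \(Z\) of size \(\dim(\cR+\cK)+mL\) is nonzero at one value of \(\lambda\). This minor is a Laurent polynomial in \(\lambda\), so it has finitely many nonzero roots. Since \(\cR+\cK\) does not depend on \(\lambda\), \eqref{eq:image} holds at every other \(\lambda\neq0\). Step 4 above gives the parameterization. \qed

\paragraph*{Proof of Corollary~\ref{cor:class}}
In the proof of Theorem~\ref{thm:main}, take \(q(z)=z^{s+d-n}\det(zI-A)\). By \eqref{eq:resolvent}, the entries of \(P_-\) and \(P_+\) are then polynomials in those of \((A,B)\). The matrix \(G\) depends only on \(\{v^i\}\).

(a) Equation \eqref{eq:G} holds for every \((A,B)\). With \(\lambda=1\), it shows that \(Z\) has full row rank, for all initial states, whenever \(P_++GP_-\) is injective. Injectivity fails on an algebraic set, so it suffices to find one pair outside this set. Since \(md\geq n\), we can take a direct sum of at most \(m\) pairs \((J_k,e_k)\), each with \(k\leq d\) and driven by its own input, of total dimension \(n\). Then \(\cR_d=\R^n\), so \(P_+\) is injective by \eqref{eq:kernels}. Also, \(A^d=0\) and \(q(z)=z^{s+d}\), so \eqref{eq:laurent} shows that \(z^s\) divides every \(r_\theta\). Hence \(P_-=0\), and \(P_++GP_-\) is injective.

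(b) By \eqref{eq:kernels}, \(P_+\) is injective throughout \(\Sigma\). So \(F=P_-(P_+^\top P_+)^{-1}P_+^\top\) is continuous, and hence bounded, on \(\Sigma\). For \(|\lambda|\geq1\),
\[
\norm{\Lambda_+^{-1}G\Lambda_-F}\leq\norm{G}\norm{F}/|\lambda|.
\]
Thus \(\Delta(\lambda)\neq0\) for every pair in \(\Sigma\) once \(|\lambda|\) exceeds \(\lambda_0=\max\{1,\norm{G}\max_\Sigma\norm{F}\}\). Step 2 then gives \eqref{eq:image} with \(\cR=\R^n\). \qed

\end{document}
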